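\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools,booktabs,natbib}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\proj}{proj}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\sq}{\mathsf{q}}

\begin{document}
\begin{frontmatter}

\title{How the Spectrum Determines the Number of Measurements in Data-based Moving Horizon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study data-based moving horizon estimation for sample-based detectable linear systems with bounded states and inputs and no process noise. We construct an estimator that decides which of the irregularly available output measurements to take. It is practically robustly exponentially stable, with gains independent of the horizon length $L$ and an offset linear in the offline noise bound. Suppose that the eigenvalues are known to lie in a compact, conjugation-symmetric subset of the closed unit disc that meets the unit circle. For every such set and fixed small offline noise, the number of measurements per horizon has the order of an explicit box-counting quantity, and no deterministic estimator with bounded gain has a smaller worst-case order. This order is $\ln^2L$ for nonnegative system matrices and $\sqrt{L\ln L}$ for the whole disc, and every exponent between $0$ and $1/2$ occurs. Schedules fixed in advance need order $L$. The constants depend on the spectral projectors of the system, and the time over which online noise is forgotten grows with $L$.
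\end{abstract}

\begin{keyword}
Data-based estimation, Moving horizon estimation, Irregular measurements, Self-triggered sampling
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
This paper asks how many measurements a state estimator needs when the system is known only through noisy data. The question matters whenever a single measurement is costly, as for a blood sample. We study it for moving horizon estimation (MHE).

Data-based MHE replaces the model by a recorded trajectory, using the fundamental lemma of \cite{Willems2005}. \cite{Wolff2024} proved practical robust stability of such a scheme under offline noise. Later work treats Gaussian process noise with finite-sample bounds \citep{Duan2026} and online outliers \citep{Yao2026}. For known models, \cite{Krauss2025a} developed MHE under irregular sampling.

The closest result is Theorem~1 of \cite{Wolff2025}, which combines both settings. It establishes practical robust exponential stability for a given sampling pattern with gaps of at most $\delta_{\max}$. The estimator uses every sample, hence at least $\lfloor L/\delta_{\max}\rfloor$ per horizon of length $L$. Moreover, the offset in the error bound and the required order of offline excitation both grow with $L$.

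Triggering rules are the usual way to save measurements. The event-triggered MHE of \cite{Krauss2025b} saves transmissions, but its trigger reads the output at every step. Self-triggered estimators avoid this for known models \citep{Trimpe2016}, and self-triggered controllers have been designed from offline data \citep{Liu2022}. Online prediction for unknown marginally stable systems \citep{Hazan2017,Ghai2020} uses all outputs and bounds a cumulative error. These works do not determine how many measurements are needed for an error bound at every time.

We improve the theorem of \cite{Wolff2025} in this direction, with a modified scheme (Section~\ref{sec:scheme}). Under their assumptions, it satisfies the same type of stability bound, with gains and offset independent of $L$. It takes only a subset of the available samples, whose size we bound in terms of any set known to contain the eigenvalues (Theorem~\ref{thm:upper}). For conjugation-symmetric sets in the closed unit disc that meet the unit circle, and for fixed small offline noise, a lower bound matches this number up to a constant factor (Theorem~\ref{thm:lower}, Corollary~\ref{cor:order}). For nonnegative system matrices with spectral radius at most one, such as those of compartmental models, the optimal order is $\ln^2L$ (Section~\ref{sec:application}).

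Several ideas are borrowed. Predicting only when past data certify the prediction is the ``knows what it knows'' principle of \cite{Li2011}, and our counting problem is related to the eluder dimension of \cite{Russo2013}. The determinant argument is that of barycentric spanners \citep{Awerbuch2008}. Filtering an equation error by approximate poles goes back to \cite{Steiglitz1965}; see \cite{Simchowitz2019} for prefiltering of marginally stable systems. The contraction over a measured window follows \cite{Schiller2023} and \cite{Wolff2025}.

\section{Preliminaries and Setup}
\label{sec:setup}
We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $x_{[i,j]}$ for the stacked vector of $x(i),\dots,x(j)$, and $\overline{\mathbb D}$ for the closed unit disc. The Euclidean and spectral norms are $\|\cdot\|$. For a vector or polynomial, $\|\cdot\|_1$ is the sum of the moduli of its entries or coefficients. The backward shift is $\sq$, so $\sq f(k)=f(k-1)$. A maximum over the empty set is zero.

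The unknown system is
\begin{equation}
\label{eq:sys}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t),\\ y(t)&=Cx(t)+Du(t)+v(t),
\end{aligned}
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $\Theta=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$. Let $\Pi_\lambda$ be the spectral projector onto the generalized eigenspace of $\lambda\in\spec A$, and put
\[
\pi_A=\sum_{\lambda\in\spec A}\|\Pi_\lambda\|.
\]
The matrix $A$ need not be diagonalizable.

In the \emph{offline phase}, one trajectory of length $N$ is recorded. Its inputs are exact. Every entry of its states and outputs has an error of at most $\varepsilon$, where $\varepsilon>0$ is known. Let $X_0,U_0,Y_0$ have the exact samples $0,\dots,N-2$ as columns, and let $X_1$ contain the states $1,\dots,N-1$. A tilde marks the noisy versions. Set $Z_0=\left[\begin{smallmatrix}X_0\\U_0\end{smallmatrix}\right]$, $Z=\left[\begin{smallmatrix}\tilde X_0\\U_0\end{smallmatrix}\right]$ and
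\begin{equation}
\hat\Theta=\begin{bmatrix}\hat A&\hat B\\\hat C&\hat D\end{bmatrix}=\begin{bmatrix}\tilde X_1\\\tilde Y_0\end{bmatrix}Z^\dagger .
\end{equation}
An input is persistently exciting of order $k$ if its Hankel matrix of depth $k$ has full row rank.
\begin{lemma}
\label{lem:willems}
\cite[Cor.~2]{Willems2005} If $(A,B)$ is controllable and the inputs in $U_0$ are persistently exciting of order $n+1$, then $Z_0$ has full row rank.
\end{lemma}

In the \emph{online phase}, the inputs are known, and $y(t)$ can be measured only at the times of a set $\Omega$. The estimator selects the subset $\Omega^\star\subseteq\Omega$ of measurements that are taken. The other outputs are never seen. No bound on $v$ is known.

We measure the size of a set of possible eigenvalues with the standard Whitney boxes of the disc.
\begin{definition}
\label{def:boxes}
Let $T=2^J$ with an integer $J\ge0$. For $0\le j<J$, \emph{ring} $j$ is $\{z:2^{-j-1}<1-|z|\le2^{-j}\}$. Ring $J$ is $\{z:1-|z|\le2^{-J}\}$. Split ring $j$ by the argument into $2^j$ equal half-open \emph{boxes}, with $\arg0=0$. If $M_j$ boxes of ring $j$ meet $\Lambda\subset\mathbb C$, put
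\[
\mathcal M_T(\Lambda)=\sum_{j=0}^JM_j,\qquad \mathcal C_T(\Lambda)=\sum_{j=0}^J(j+1)M_j .
\]
\end{definition}

\section{Self-triggered Sample- and Data-based MHE Framework}
\label{sec:scheme}
The scheme uses a compact set $\mathbb X$ containing the states, a prior $\hat x(0)\in\mathbb X$, and a compact set $\Lambda\supseteq\spec A$. Put $r=\max\{1,\max_{z\in\Lambda}|z|\}$. The parameters are a block length $\ell\ge1$, a discount $\eta\in(0,1)$, a mesh $h>0$, a horizon of $L\ge1$ blocks, and a power of two $T\le L$. We require
\begin{equation}
\label{eq:admissible}
T=1\quad\text{or}\quad \ell T\ln r\le1 .
\end{equation}
If $T=1$, the set $\Lambda$ is not used. Remark~\ref{rmk:data} shows how to obtain $\Lambda$ from the offline data.

Block $k$ consists of the times $k\ell,\dots,k\ell+\ell-1$. Its stacked input is $w(k)$. Let $f_{k,i}(\xi)$ be the state of the model $\hat\Theta$ at time $k\ell+i$, when it starts from $\xi$ at time $k\ell$ and receives the actual input. Each block produces a point $\bar x(k)\in\mathbb X$. We then set $\hat\zeta(k)=\hat A^\ell\bar x(k)$ and
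\begin{equation}
\label{eq:estimate}
\begin{aligned}
\hat x(k\ell+i)&=\proj f_{k,i}(\hat x(k\ell)),\quad 0<i<\ell,\\
\hat x(k\ell+\ell)&=\proj f_{k,\ell}(\bar x(k)),
\end{aligned}
\end{equation}
where $\proj$ returns a nearest point of $\mathbb X$. A block is either measured or skipped.

In a \emph{measured} block, all available samples are taken, and $\bar x(k)$ minimizes over $\xi\in\mathbb X$ the cost
\begin{multline}
\label{eq:mhe}
\eta^\ell\|\xi-\hat x(k\ell)\|^2+\sum_{0\le i<\ell,\ k\ell+i\in\Omega}\eta^{\ell-1-i}\\
\times\|y(k\ell+i)-\hat Cf_{k,i}(\xi)-\hat Du(k\ell+i)\|^2 .
\end{multline}
Define the \emph{anchors}
\[
a_0=\max\{0,\lceil\log_2(1/\varepsilon)\rceil\},\qquad a_{i+1}=a_i+\min\{2^i,T\}.
\]
All anchors and all blocks $k\le a_{n-1}$ are measured. For $T=1$, these are all blocks.

Any other block $k$ is first tested. Let $k_0=k$, and let $k_1>\dots>k_n$ be the last $n$ anchors before $k$. Put $\theta_0=1$ and
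\[
\theta_i=-\prod_{j\in\mathbb I_{[1,n]}\setminus\{i\}}\frac{k-k_j}{k_i-k_j},\qquad i\in\mathbb I_{[1,n]}.
\]
By Lagrange interpolation, $\sum_{i=0}^n\theta_if(k_i)=0$ for every polynomial $f$ of degree less than $n$. Hence $P_k(z)=\sum_{i=0}^n\theta_iz^{k-k_i}$ has a zero of order at least $n$ at $z=1$, and
\[
g_k(z)=\frac{P_k(z)}{(1-z)^n}=\sum_{i=0}^{k-k_n-n}g_{k,i}z^i
\]
is a polynomial with $g_{k,0}=1$. We form the following combination of Hankel columns of the online data:
\begin{equation}
\label{eq:phi}
\phi_k(z)=\sum_{i=0}^{k-k_n-n}g_{k,i}z^i\begin{bmatrix}\hat\zeta_{[k-i-n,k-i]}\\ w_{[k-i-n,k-i-1]}\end{bmatrix}\in\mathbb C^{n_\phi},
\end{equation}
where $n_\phi=n(n+1+m\ell)$. At time $k\ell$, everything in \eqref{eq:phi} is known except $\hat\zeta(k)=\hat A^\ell\bar x(k)$, which enters affinely.

For every $j$ and every box of ring $j$ that meets $\Lambda$, choose a maximal $h2^{-j}$-separated subset of the part of $\Lambda$ in that box. The $\ell$-th powers of the chosen points form the finite \emph{test set} $\mathcal Z$. Let $\mathcal S_k$ be the set of blocks in $\mathbb I_{[k-L,k-1]}$ whose test failed. The test asks for $\bar x(k)\in\mathbb X$ and complex vectors $\alpha(z),\sigma(z)$ such that, for all $z\in\mathcal Z$,
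\begin{equation}
\label{eq:test}
\begin{gathered}
\phi_k(z)=\sum_{s\in\mathcal S_k}\alpha_s(z)\phi_s(z)+\varepsilon\sigma(z),\\
\|\alpha(z)\|_1+\|\sigma(z)\|_1\le2n_\phi .
\end{gathered}
\end{equation}
If a solution exists, the block is \emph{skipped} and any solution defines $\bar x(k)$. Otherwise the test \emph{fails}. The block is then measured, and $\phi_k$ is stored with the value $\bar x(k)$ from \eqref{eq:mhe}. Both \eqref{eq:mhe} and \eqref{eq:test} are finite convex problems if $\mathbb X$ is convex.

As in the fundamental lemma, \eqref{eq:test} expresses new data through old data. Here, however, the coefficients may differ from one candidate eigenvalue to the next. This is why few stored columns suffice.

\section{Robust Stability Guarantees}
\label{sec:guarantees}
We use the stability notion established in \cite[Thm.~1]{Wolff2025}.
\begin{definition}
An estimator is sample-based practically robustly exponentially stable (pRES) if there are $c\ge0$, $\rho\in[0,1)$ and a function $\gamma$ of class $\mathcal K$ such that, for all $x(0),\hat x(0)\in\mathbb X$, all $v$ and all $t\ge0$,
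\begin{multline*}
\|x(t)-\hat x(t)\|\le c\rho^t\|x(0)-\hat x(0)\|\\+c\sum_{\tau\in\Omega,\ \tau<t}\rho^{t-\tau-1}\|v(\tau)\|+\gamma(\varepsilon).
\end{multline*}
\end{definition}

\begin{assumption}
\label{ass:det}
There are $c_0\ge1$ and $\eta\in(0,1)$ such that, for all integers $t,\tau\ge0$ and all $\xi\in\mathbb R^n$,
\[
c_0^{-2}\|A^\tau\xi\|^2\le\eta^\tau\|\xi\|^2+\sum_{\substack{0\le i<\tau\\t+i\in\Omega}}\eta^{\tau-1-i}\|CA^i\xi\|^2 .
\]
\end{assumption}
This follows from the sample-based detectability assumption of \cite{Wolff2025}. As in their proof, we apply that assumption to arbitrary state differences, which is automatic by scaling if $\mathbb X$ has an interior point. It gives the inequality, with a suitable constant, from every starting time $t\in\Omega$. Any other $t$ precedes an element of $\Omega$ by at most $\delta_{\max}$ steps. Bridging these steps multiplies $c_0^2$ by at most $(\max\{1,\|A\|^2\}/\eta)^{\delta_{\max}}$.

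\begin{assumption}
\label{ass:rank}
The matrix $Z_0$ has full row rank.
\end{assumption}
By Lemma~\ref{lem:willems}, this is implied by the excitation assumption of \cite{Wolff2025}. It does not involve $L$.

\begin{assumption}
\label{ass:compact}
For all $t\ge0$, $x(t)\in\mathbb X$ and $u(t)\in\mathbb U$, where both sets are compact.
\end{assumption}

The \emph{basic constants} are $n,m,p,c_0,\eta,\ell,h$ and upper bounds on $\|\Theta\|$, $\pi_A$, $\sqrt N\|Z_0^\dagger\|$ and the norms of the elements of $\mathbb X$ and $\mathbb U$. They do not include $L$, $T$, $\varepsilon$, $\Lambda$ or the distance of $\spec A$ from the unit circle. Unless stated otherwise, constants in $O(\cdot)$ depend only on them. Put
\begin{gather*}
\Gamma=\eu^n2^{n^2},\qquad\kappa=(2n_\phi+1)\Gamma\pi_A,\\
\varepsilon_0=\min\{1,(4\sqrt{nN}\|Z_0^\dagger\|)^{-1}\}.
\end{gather*}

\begin{theorem}
\label{thm:upper}
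Let Assumptions~\ref{ass:det}--\ref{ass:compact} hold, and choose $\ell$ and $h$ such that
\begin{equation}
\label{eq:design}
16c_0\kappa\,\eta^{\ell/2}\le1,\qquad16n^2\eu^{n+1}\kappa\,\ell h\le1 .
\end{equation}
There are $c_1,c_2$, depending only on the basic constants, such that the following holds for every compact $\Lambda\supseteq\spec A$, every $L\ge1$, every power of two $T\le L$ satisfying \eqref{eq:admissible}, and every noise sequence $v$.

(i) With $\rho=0.9^{1/((n+1)\ell L)}$, for all $t\ge0$,
\begin{multline}
\label{eq:bound}
\|x(t)-\hat x(t)\|\le c_1\Big(2^{-t/\ell}\|x(0)-\hat x(0)\|\\+\max_{\tau\in\Omega^\star,\,\tau<t}\rho^{t-\tau}\|v(\tau)\|+\varepsilon\Big).
\end{multline}
In particular, the scheme is sample-based pRES.

(ii) If $\varepsilon\le\varepsilon_0$, the number of measurements taken in any $L$ consecutive blocks, and hence in any $L$ consecutive time instants, is at most
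\begin{equation}
\label{eq:count}
c_2\Big(\frac LT+\mathcal C_T(\Lambda)+\mathcal M_T(\Lambda)\ln\frac1\varepsilon+\ln T\Big).
\end{equation}
\end{theorem}
Appendix~\ref{app:upper} contains the proof. Since $\kappa$ is affine in $\ell$, condition \eqref{eq:design} holds for every sufficiently large $\ell$ and then every sufficiently small $h$. Like the horizon condition of \cite{Wolff2025}, it involves bounds on the unknown system. The choice $T=1$ is always allowed, so part (i) needs no knowledge of a spectral set.

Next, we show that \eqref{eq:count} has the right order. Identify $\mathbb R^2$ with $\mathbb C$ and consider
\begin{equation}
\label{eq:family}
x(t+1)=\lambda x(t)+u_1(t)+bu_2(t),\quad y(t)=x(t)+v(t),
\end{equation}
with $|\lambda|\le2$, $|b|\le1$, $\mathbb X=\overline{\mathbb D}$, $\mathbb U=\overline{\mathbb D}^2$ and $\Omega=\{0,1,\dots\}$. Fix an offline input as in Lemma~\ref{lem:willems}, applied from the zero state. Assumptions~\ref{ass:det} and \ref{ass:rank} then hold with $c_0=2$ and $\pi_A\le2$, and $\|Z_0^\dagger\|$ is uniformly bounded by compactness.

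The offline trajectory is Lipschitz in $(\lambda,b)$. Hence there is $c_d\ge1$ with the following property. Let $\varepsilon\le1$, let $\Sigma\subset\{|z|\le2\}$ be a nonempty compact set of diameter at most $\varepsilon/c_d$, and fix $\lambda_*\in\Sigma$. Then the exact record of the system $(\lambda_*,0)$ is a valid noisy record for every member of
\[
\mathcal F(\Sigma)=\{(\lambda,b):\lambda\in\Sigma,\ |b|\le\varepsilon/c_d\}.
\]
We give the estimator this record.

An estimator is any deterministic rule that computes $\hat x(t)$, and decides whether $t\in\Omega^\star$, from the offline data, $\hat x(0)$, and the inputs and measured outputs before time $t$. It has \emph{gain $c$} on $\mathcal F(\Sigma)$ if
\begin{equation}
\label{eq:gain}
|x(t)-\hat x(t)|\le c\Big(|x(0)-\hat x(0)|+\max_{\tau\in\Omega^\star,\,\tau<t}|v(\tau)|+\varepsilon\Big)
\end{equation}
for all $t$, all members and all trajectories satisfying Assumption~\ref{ass:compact}. This requirement is weaker than \eqref{eq:bound}.

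\begin{theorem}
\label{thm:lower}
For every $c\ge1$ there are $c',c'',\varepsilon_1>0$, depending only on $c$ and $c_d$, with the following property. Let $\varepsilon\le\varepsilon_1$, let $\Sigma$ be as above, and let $L\ge1$. Every estimator with gain $c$ on $\mathcal F(\Sigma)$ takes, on some trajectory, at least the following number of measurements in $\mathbb I_{[0,L-1]}$:

(i) $c'\min\{L/T,\mathcal C_T(\Sigma)\}-c''$ for each power of two $T$, if $\Sigma\subset\overline{\mathbb D}$;

(ii) $c'L-c''$, if $\Sigma\subset\overline{\mathbb D}$ meets the unit circle and $\Omega^\star$ is fixed in advance;

(iii) $c'L\ln r-c''$, if $\Sigma=\{r\}$ with $1<r\le2$.
\end{theorem}
Appendix~\ref{app:lower} contains the proof. Part (ii) shows that the estimator must choose its samples in order to save more than a constant factor. Part (iii) explains the restriction \eqref{eq:admissible}. For the main comparison, define
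\[
\mathcal Q_L(\Sigma)=\min_{T=2^J\le L}\Big\{\frac LT+\mathcal C_T(\Sigma)\Big\}.
\]

\begin{corollary}
\label{cor:order}
Let $\Sigma\subset\overline{\mathbb D}$ be compact, symmetric under conjugation, and meet the unit circle. Fix $c\ge1$ and $\varepsilon\le\min\{\varepsilon_0,\varepsilon_1\}$.

(i) Under the hypotheses of Theorem~\ref{thm:upper}, if $\spec A\subseteq\Sigma$, the scheme with $\Lambda=\Sigma$ and a minimizing $T$ takes at most a constant multiple of $\mathcal Q_L(\Sigma)$ measurements per horizon.

(ii) For all large $L$, every estimator with gain $c$ on all families $\mathcal F(\Sigma')$, $\Sigma'\subseteq\Sigma$, takes at least a positive constant multiple of $\mathcal Q_L(\Sigma)$ measurements in $\mathbb I_{[0,L-1]}$ on some trajectory of one of them.

Both constants may depend on $\varepsilon$, but not on $L$ or $\Sigma$.
\end{corollary}
\textit{Proof:} Since $\Sigma$ meets the unit circle, $\mathcal C_T(\Sigma)\ge J+1\ge\ln T$. Together with $\mathcal M_T\le\mathcal C_T$ and \eqref{eq:count}, this gives (i). It also gives $\mathcal Q_L\to\infty$.

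For (ii), let $T_*\le L$ be the largest power of two with $\mathcal C_{T_*}(\Sigma)\le L/T_*$. It exists because $\mathcal C_1(\Sigma)=1$. Then $\mathcal Q_L\le2L/T_*$, so $T=2T_*\le L$ for large $L$. For this $T$,
\[
\mathcal C_T(\Sigma)>L/T\ge\mathcal Q_L/4 .
\]
Cover $\Sigma$ by at most a constant times $(c_d/\varepsilon)^2$ compact subsets of diameter at most $\varepsilon/c_d$. As $\mathcal C_T$ is subadditive, one of them carries a fixed fraction of $\mathcal C_T(\Sigma)$. Apply Theorem~\ref{thm:lower}(i) to that subset. \hfill$\blacksquare$

Table~\ref{tab:orders} evaluates $\mathcal Q_L$ for several sets. In the third row, $M_j\asymp2^{\vartheta j}$. Thus every exponent in $(0,1/2)$ occurs.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Known set $\Sigma\subset\overline{\mathbb D}$ & $\mathcal C_T(\Sigma)$ & $\mathcal Q_L(\Sigma)$\\
\midrule
finite, on the unit circle & $\ln T$ & $\ln L$\\
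$[0,1]$ & $\ln^2T$ & $\ln^2L$\\
$|\arg z|\le(1-|z|)^{1-\vartheta}$ & $T^\vartheta\ln T$ & $(L^\vartheta\ln L)^{1/(1+\vartheta)}$\\
$\overline{\mathbb D}$ & $T\ln T$ & $\sqrt{L\ln L}$\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{Orders of growth, with $0<\vartheta<1$.}
\label{tab:orders}
\end{table}

\begin{remark}
\label{rmk:data}
For $\varepsilon\le\varepsilon_0$, the offline data give the compact set
\[
\Lambda_d=\{z:\sigma_{\min}(zI-\hat A)\le(1+|z|)\sqrt{nN}\,\varepsilon\|Z^\dagger\|\}.
\]
It contains $\spec A$, as is seen by multiplying \eqref{eq:ident} below by a unit left eigenvector. If $A$ is diagonalizable, then $\|(zI-A)^{-1}\|\le\pi_A/\operatorname{dist}(z,\spec A)$. Hence $\Lambda_d$ lies within $O(\varepsilon)$ of $\spec A$, and $M_j=O(1+\varepsilon2^j)$. If also $\spec A\subset\overline{\mathbb D}$, there are two consequences.

First, the designer need not know this inclusion. With $\Lambda=\Lambda_d$ and the largest allowed $T$, bound \eqref{eq:count} is $O(\varepsilon L+\ln^2(\eu/\varepsilon))$.

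Second, if the inclusion is known, take $\Lambda=\Lambda_d\cap\overline{\mathbb D}$ and $T\asymp\sqrt{L/(\varepsilon\ln L)}$. For $L\ge3$ and $\varepsilon L\ge\ln^3L$, bound \eqref{eq:count} is $O(\sqrt{\varepsilon L\ln L})$. Theorem~\ref{thm:lower}(i), applied to an arc of the unit circle of length $\varepsilon/c_d$, matches this with constants independent of both $\varepsilon$ and $L$.
\end{remark}

\begin{remark}
The savings have a price. The factor $\rho$ tends to one as $L$ grows, so online noise is forgotten more slowly. The decay of the initial error is unaffected. The explicit constants in \eqref{eq:design} are conservative, and the results concern orders of growth. The lower bounds are worst-case statements and do not say that every system needs this many samples.
\end{remark}

\section{Application to Compartmental Systems}
\label{sec:application}
Sampled compartmental models, including the gastrointestinal absorption model in \cite{Wolff2025}, have an entrywise nonnegative matrix $A$ with spectral radius at most one. This is known without knowing any rate constant, and it suffices for an exponential reduction in the number of measurements.

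\begin{corollary}
\label{cor:positive}
Let the hypotheses of Theorem~\ref{thm:upper} hold with $\varepsilon\le\varepsilon_0$. Let $A$ be entrywise nonnegative with spectral radius at most one. There is a set $\Lambda_+$, depending only on $n$, such that the scheme with $\Lambda=\Lambda_+$ and $L/2<T\le L$ satisfies \eqref{eq:bound} and takes
\[
O\big(\ln(\eu L)\ln(\eu L/\varepsilon)\big)
\]
measurements per horizon. Conversely, for $\varepsilon\le\varepsilon_1$ and $L\ge(2c_d/\varepsilon)^4$, an estimator with gain $c$ on $\mathcal F([1-\varepsilon/c_d,1])$ needs at least $c_3\ln^2L-c''$ measurements in the worst case. Here $c_3>0$ depends only on $c$ and $c_d$.
\end{corollary}
\textit{Proof:} Let $\nu=\max\{n,3\}$. By \cite{Kellogg1978}, every eigenvalue $z$ of a nonnegative $n\times n$ matrix with spectral radius at most one satisfies
\[
\operatorname{Re}z+|\operatorname{Im}z|\tan(\pi/\nu)\le1 .
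\]
Let $\Lambda_+$ be the set of $z\in\overline{\mathbb D}$ for which $z,z^2,\dots,z^{2\nu}$ all satisfy this inequality. Since the powers of $A$ are nonnegative, $\spec A\subseteq\Lambda_+$.

Let $z\in\Lambda_+$. By Dirichlet's approximation theorem, there is $i\in\mathbb I_{[1,2\nu]}$ with $z^i=\varrho\eu^{\mathrm i\varphi}$ and $|\varphi|\le\pi/\nu$. The inequality for $z^i$ reads
\[
\varrho\cos(\pi/\nu-|\varphi|)\le\cos(\pi/\nu).
\]
By concavity, $\cos(\pi/\nu-|\varphi|)\ge\cos(\pi/\nu)+c_\nu|\varphi|$ with $c_\nu>0$. Hence $\varrho c_\nu|\varphi|\le1-\varrho$, and so $|\varphi|=O(1-\varrho)=O(1-|z|)$. Thus $\arg z$ lies within $O(1-|z|)$ of one of finitely many angles. Therefore $M_j=O(1)$ for all $j$, and \eqref{eq:count} gives the upper bound.

For the converse, take $\sqrt L/2<T\le\sqrt L$. The interval $[1-\varepsilon/c_d,1]$ meets every ring $j\in[J/2,J]$, so its value of $\mathcal C_T$ is at least $J^2/4$. Apply Theorem~\ref{thm:lower}(i). \hfill$\blacksquare$

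For this interval, the proof of Theorem~\ref{thm:lower}(i) uses only nonnegative matrices and nonnegative online inputs.

\section{Conclusion}
We gave a data-based MHE scheme that retains practical robust exponential stability while selecting its own measurements. For fixed small offline noise and every symmetric spectral set in the closed unit disc that meets the unit circle, the number of measurements has the optimal worst-case order. This order is determined by the Whitney boxes that the set meets.

Two questions remain open here. One is whether the dependence on $\pi_A$ can be removed without increasing the count. The other is how process noise changes the result.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
The proof has four parts. The first two bound the error in measured and in skipped blocks. The third combines these bounds, and the fourth counts the measurements.

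\textit{Proof:} All estimates lie in $\mathbb X$. For $\varepsilon>\varepsilon_0$, \eqref{eq:bound} therefore holds with $c_1\ge\operatorname{diam}(\mathbb X)/\varepsilon_0$. From now on, let $\varepsilon\le\varepsilon_0$. Put
\begin{gather*}
\zeta(k)=A^\ell x(k\ell),\qquad e(k)=\hat\zeta(k)-\zeta(k),\\
e_x(t)=\|x(t)-\hat x(t)\|.
\end{gather*}
Let $\bar v_k$ be the maximum of $\|v\|$ over the measurements taken in block $k$.

\textbf{Part I: Measured blocks.}

Let $E_i=\tilde X_i-X_i$ for $i=0,1$, so that $\|E_i\|\le\sqrt{nN}\varepsilon$. By the choice of $\varepsilon_0$, the matrix $Z$ has full row rank and $\|Z^\dagger\|\le\frac43\|Z_0^\dagger\|$. From $\tilde X_1=A\tilde X_0+BU_0+E_1-AE_0$ we get
\begin{equation}
\label{eq:ident}
[\hat A\ \ \hat B]-[A\ \ B]=(E_1-AE_0)Z^\dagger .
\end{equation}
The output equation is treated in the same way. Thus $\|\hat\Theta-\Theta\|=O(\varepsilon)$. Over at most $\ell$ steps from a common point of $\mathbb X$, the true and the estimated model then differ by $O(\varepsilon)$.

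Projection onto $\mathbb X$ at most doubles the distance to a point of $\mathbb X$. Hence \eqref{eq:estimate} gives, for every block,
\begin{equation}
\label{eq:between}
\begin{aligned}
e_x(k\ell+\ell)&\le2\|e(k)\|+O(\varepsilon),\\
e_x(k\ell+i)&=O(e_x(k\ell)+\varepsilon),\quad0<i<\ell .
\end{aligned}
\end{equation}

Let block $k$ be measured. Write the cost \eqref{eq:mhe} as $\|\hat R(\xi)\|^2$, where $\hat R$ stacks the weighted residuals. Let $R$ be the same affine map with $\Theta$ in place of $\hat\Theta$. On $\mathbb X$ we have $\|\hat R-R\|=O(\varepsilon)$. By optimality,
\[
\|R(\bar x(k))\|\le\|R(x(k\ell))\|+O(\varepsilon).
\]
Moreover, $\|R(x(k\ell))\|\le\eta^{\ell/2}e_x(k\ell)+(1-\eta)^{-1/2}\bar v_k$. Assumption~\ref{ass:det}, with $t=k\ell$ and $\tau=\ell$, states that
\[
\|A^\ell(\bar x(k)-x(k\ell))\|\le c_0\|R(\bar x(k))-R(x(k\ell))\| .
\]
Using \eqref{eq:design}, we conclude that
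\begin{equation}
\label{eq:measured}
\|e(k)\|\le\frac{e_x(k\ell)}{8\kappa}+O(\bar v_k+\varepsilon).
\end{equation}

\textbf{Part II: Skipped blocks.}

Tests occur only if $T>1$, and then $r^{\ell T}\le\eu$. Consider any tested block $k$, and let $\gamma_0$ be the anchor gap following $k_n$. Consecutive gaps are nondecreasing, at most double, and do not exceed $T$. Hence $k-k_n\le\min\{2^n\gamma_0,nT\}$, and distinct anchors among $k_1,\dots,k_n$ are at least $\gamma_0$ apart. It follows that
\[
\sum_{i=0}^n|\theta_i|\le1+n2^{n(n-1)}\le2^{n^2}.
\]
For $z\in\mathcal Z$ we have $|z|^i\le\eu^n$ whenever $0\le i\le nT$. Regarded as a polynomial in $\sq$, $P_k(z\sq)$ therefore satisfies $\|P_k(z\sq)\|_1\le\Gamma$.

Put $S(z)=\sum_{i=0}^{nT}|z|^i$. If $z$ comes from ring $j<J$, then $S(z)\le2^{j+1}$. If it comes from ring $J$, then $S(z)\le(nT+1)\eu^n$. In both cases,
\begin{equation}
\label{eq:S}
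S(z)\le2n\eu^n2^j .
\end{equation}
For $0\le i\le n$, the quotient $P_k(z\sq)/(1-z\sq)^i$ is a polynomial of degree at most $nT$. Its coefficients agree up to that degree with those of $P_k(z\sq)\big(\sum_{l=0}^{nT}z^l\sq^l\big)^i$. Consequently,
\begin{equation}
\label{eq:quot}
\Big\|\frac{P_k(z\sq)}{(1-z\sq)^i}\Big\|_1\le\Gamma S(z)^i .
\end{equation}

Fix $\lambda\in\spec A$, lying in ring $j$, and put $\mu=\lambda^\ell$. The same box contains a chosen point within $h2^{-j}$ of $\lambda$. Its $\ell$-th power $z\in\mathcal Z$ satisfies $|z-\mu|\le\eu\ell h2^{-j}$. By \eqref{eq:S} and \eqref{eq:design},
\[
n|z-\mu|S(z)\le2n^2\eu^{n+1}\ell h\le\frac1{8\kappa}.
\]
Write $1-\mu\sq=(1-z\sq)+(z-\mu)\sq$ and expand the $n$-th power. This gives
\begin{equation}
\label{eq:filter}
g_k(z\sq)(1-\mu\sq)^n=P_k(z\sq)+V_k(\sq),
\end{equation}
where
\[
V_k(\sq)=\sum_{i=1}^n\binom ni(z-\mu)^i\sq^i\frac{P_k(z\sq)}{(1-z\sq)^i}.
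\]
The polynomial $V_k$ has no constant term and has degree at most $k-k_n$. By \eqref{eq:quot} and $\eu^s-1\le2s$ on $[0,1]$,
\begin{equation}
\label{eq:V}
\|V_k\|_1\le\Gamma\big((1+|z-\mu|S(z))^n-1\big)\le\frac\Gamma{4\kappa}.
\end{equation}

The true sequence obeys $\zeta(k+1)=A^\ell\zeta(k)+Gw(k)$ with $G=A^\ell[A^{\ell-1}B\ \cdots\ B]$. The matrix $F=(A^\ell-\mu I)\Pi_\lambda$ satisfies $F^n=0$. Iterating the identity $(1-\mu\sq)\Pi_\lambda\zeta=\sq(F\Pi_\lambda\zeta+\Pi_\lambda Gw)$ gives, at all indices $\ge n$,
\[
(1-\mu\sq)^n\Pi_\lambda\zeta-\sum_{i=0}^{n-1}F^i\sq^{i+1}(1-\mu\sq)^{n-1-i}\Pi_\lambda Gw=0 .
\]
At index $l$, the left side is a fixed linear map $W$ applied to $(\zeta_{[l-n,l]},w_{[l-n,l-1]})$, and $\|W\|=O(1)$. Apply $W$ to \eqref{eq:phi}. The true sequences cancel, and \eqref{eq:filter} yields, for every tested block $k$,
\begin{equation}
\label{eq:residual}
W\phi_k(z)=\Pi_\lambda\Big(\sum_{i=0}^n\theta_iz^{k-k_i}e(k_i)+(V_k(\sq)e)(k)\Big).
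\end{equation}

Now let $k$ be skipped. Put $L'=(n+1)L$ and
\[
I_k=\mathbb I_{[\max\{a_0,k-L'\},\,k-1]}.
\]
Let $\mathcal E$ be the maximum of $\|e\|$ over $I_k$, and let $\mathcal E_m$ be its maximum over the measured blocks in $I_k$. Apart from $e(k)$, all errors occurring in \eqref{eq:residual} for $k$ and for $s\in\mathcal S_k$ have indices in $I_k$. All anchors and all blocks in $\mathcal S_k$ are measured. By \eqref{eq:V}, each of the norms
\[
\|W\phi_k(z)-\Pi_\lambda e(k)\|\quad\text{and}\quad\|W\phi_s(z)\|,\ s\in\mathcal S_k,
\]
is therefore at most $\|\Pi_\lambda\|\Gamma(\mathcal E_m+\mathcal E/(4\kappa))$. Applying $W$ to \eqref{eq:test} gives
\[
\|\Pi_\lambda e(k)\|\le(2n_\phi+1)\|\Pi_\lambda\|\Gamma\Big(\mathcal E_m+\frac{\mathcal E}{4\kappa}\Big)+O(\varepsilon).
\]
Since the projectors sum to the identity, summation over $\lambda$ yields
\begin{equation}
\label{eq:skipped}
\|e(k)\|\le\kappa\mathcal E_m+\tfrac14\mathcal E+O(\varepsilon).
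\end{equation}

\textbf{Part III: Combination of the two bounds.}

Define $\delta(k)=2\kappa\|e(k)\|$ for measured blocks and $\delta(k)=\|e(k)\|$ for skipped blocks. Then $\|e(k)\|\le\delta(k)$ for all $k$. By \eqref{eq:between}, \eqref{eq:measured} and \eqref{eq:skipped}, there is $c_4=O(1)$ such that
\begin{align*}
\delta(0)&\le e_x(0)+c_4(\bar v_0+\varepsilon),\\
\delta(k)&\le\tfrac12\delta(k-1)+c_4(\bar v_k+\varepsilon),&&1\le k\le a_0,\\
\delta(k)&\le\tfrac34\max_{l\in I_k}\delta(l)+c_4(\bar v_k+\varepsilon),&&k>a_0 .
\end{align*}
Let $\bar V_k=\max_{l\le k}\rho^{\ell(k-l)}\bar v_l$. Since $\rho^{\ell L'}=0.9$, we have $\bar V_l\le\frac{10}9\bar V_k$ for $k-L'\le l\le k$. As $\frac34\cdot\frac{10}9=\frac56$, induction on $k$ gives
\[
\delta(k)\le2^{-\min\{k,a_0\}}e_x(0)+6c_4(\bar V_k+\varepsilon).
\]
By the choice of $a_0$, $2^{-a_0}e_x(0)\le\varepsilon\operatorname{diam}\mathbb X$.

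For $t$ in block $k\ge1$, \eqref{eq:between} gives $e_x(t)=O(\delta(k-1)+\varepsilon)$. Moreover, $2^{-(k-1)}\le4\cdot2^{-t/\ell}$ and
\[
\bar V_{k-1}\le0.9^{-2}\max_{\tau\in\Omega^\star,\,\tau<t}\rho^{t-\tau}\|v(\tau)\| .
\]
For $t$ in block $0$, use \eqref{eq:between} directly. This proves \eqref{eq:bound}. Since $2^{-1/\ell}\le\rho$, the scheme is pRES.

\textbf{Part IV: Number of measurements.}

Fix $L$ consecutive blocks. The initial blocks and the anchors among them number $O(L/T+\ln T+\ln(\eu/\varepsilon))$. It remains to count the failed tests.

If the test of block $k$ fails, no point of $\mathbb X$ is feasible. In particular, the point $\bar x(k)$ obtained from \eqref{eq:mhe} is infeasible. For fixed $\bar x(k)$, the constraints for different $z$ are independent. Hence \eqref{eq:test} has no solution $(\alpha(z),\sigma(z))$ for some $z\in\mathcal Z$. Charge the failure to one such $z$.

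Fix $z$, coming from ring $j$. Let $s_1<\dots<s_Q$ be the failures charged to it within the $L$ blocks, and put $\psi_i=\phi_{s_i}(z)/\varepsilon$. Note that $s_l\in\mathcal S_{s_i}$ for $l<i$. Let $D_i$ be the largest modulus of an $n_\phi\times n_\phi$ minor of $[I\ \ \psi_1\ \cdots\ \psi_i]$, so $D_0=1$.

Expand $\psi_i$ in the columns of a minor attaining $D_{i-1}$. If all $n_\phi$ coefficients had modulus at most $2$, they would solve \eqref{eq:test} at $z$. So one coefficient has modulus greater than $2$, and Cramer's rule gives $D_i>2D_{i-1}$.

On the other hand, $\hat\zeta$ and $w$ are bounded by $O(1)$, whatever the noise. By \eqref{eq:S} and \eqref{eq:quot}, $\|\psi_i\|=O(2^{jn}/\varepsilon)$. Hadamard's inequality gives
\[
2^Q\le D_Q\le\max\{1,\max_i\|\psi_i\|\}^{n_\phi},
\]
and hence $Q=O(j+1+\ln(1/\varepsilon))$.

Since $r\le\eu^{1/T}$, the part of $\Lambda$ in a box of ring $j$ has diameter $O(2^{-j})$. Each box thus supplies $O(1)$ test points. Summing over the boxes bounds the number of failures by $O(\mathcal C_T+\mathcal M_T\ln(1/\varepsilon))$. Each measured block contains at most $\ell$ measurements, and $\mathcal C_T\ge\mathcal M_T\ge1$. This proves \eqref{eq:count}. \hfill$\blacksquare$

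\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We construct an input made of episodes. In each episode, some system that has so far been hidden by the noise develops a large state. This forces a measurement.

\textit{Proof:} Let $K\ge\max\{2500,(6c+3)^2\}$ be a power of two, and put $\varepsilon_1=1/(4K)$. The \emph{reference run} uses the system $(\lambda_*,0)$ with $x(0)=\hat x(0)=0$, $u_1=0$ and $v=0$. Whatever $u_2$ is, all outputs vanish, and \eqref{eq:gain} gives $|\hat x(t)|\le c\varepsilon$.

\textbf{Part I: Response to one pulse.}

For an integer $s\ge1$, let $\Delta(t)=\max\{0,1-|t-s|/s\}$. For $|\omega|=1$ and $|\mu|\le1$, consider
\[
X(t+1)=\mu X(t)+\omega^t\Delta(t),\qquad X(0)=0 .
\]
Then $X(t+1)=\omega^tY(t)$, where $Y=(1-\upsilon\sq)^{-1}\Delta$ and $\upsilon=\mu/\omega$. With $\nabla=1-\sq$, we have
\begin{align*}
(1-\upsilon)Y&=\Delta-\upsilon(1-\upsilon\sq)^{-1}\nabla\Delta,\\
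(1-\upsilon)^2Y&=(1-\upsilon)\Delta-\upsilon\nabla\Delta+\upsilon^2(1-\upsilon\sq)^{-1}\nabla^2\Delta .
\end{align*}
The sums of $|\Delta|$, $|\nabla\Delta|$ and $|\nabla^2\Delta|$ are $s$, $2$ and $4/s$. Therefore
\begin{equation}
\label{eq:pulse}
\begin{aligned}
|X(t)|&\le\min\{s,3/|\omega-\mu|\},&&t\ge0,\\
|X(t)|&\le4/(s|\omega-\mu|^2),&&t\ge2s+2 .
\end{aligned}
\end{equation}
If $\omega=\mu/|\mu|$ and $|\mu|^{2s}\ge1/2$, then $|X(2s)|\ge s/2$.

\textbf{Part II: Construction of the input.}

Let $\Sigma\subset\overline{\mathbb D}$. Choose $j_0\ge\log_2K$, depending only on $K$ and $c_d$, such that
\[
\lfloor\log_K(2^{j-2}/c_d)\rfloor\ge\frac{j+1}{2\log_2K}\quad\text{for all }j\ge j_0 .
\]
Select one point of $\Sigma$ from each box that it meets in the rings $j\ge j_0$, and give this point the weight $j+1$. In each ring, keep the most populous residue class of box indices modulo $K$. Then keep the heaviest residue class of ring indices modulo $\log_2K$. The remaining weight is at least
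\[
(\mathcal C_T(\Sigma)-j_02^{j_0})/(K\log_2K).
\]

To a remaining point $\lambda$ in ring $j$, associate the pulse with $s=2^{j-2}$ and $\omega=\lambda/|\lambda|$. Then $2s+2\le T$, and $|\lambda|^{2s}\ge1-2s2^{-j}=1/2$. Within a ring, the directions $\omega$ are at least $\pi K/(4s)$ apart in angle. Between different rings, the values of $s$ differ by powers of $K$.

For $0<|\mu|\le1$, the distance $|\omega-\mu|$ is at least the angle between $\omega$ and $\mu$ divided by $\pi$. Number the directions of one ring by $i=0,1,\dots$ on each side of $\mu$. The $i$-th then satisfies $|\omega-\mu|\ge iK/(4s)$.

Suppose that pulses of this ring are applied with unit amplitude, each at most once, in disjoint intervals of length $T$. At any time, at most one is in progress. By \eqref{eq:pulse}, the modulus of the total response of the mode $\mu$ is at most
\begin{equation}
\label{eq:ring}
s+2s+2\sum_{i\ge1}\frac{64s}{(iK)^2}\le4s .
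\end{equation}
If $\mu$ is itself a remaining point of this ring and its own pulse is omitted, the bound improves to
\begin{equation}
\label{eq:own}
\frac{12s}K+2\sum_{i\ge1}\frac{64s}{(iK)^2}\le\frac{13s}K .
\end{equation}

An \emph{episode} is a pair $(\lambda,a)$, where $\lambda$ is a remaining point, $a=K^{-l}$, $l\ge0$ is an integer, and $K^{l+1}\le s/c_d$. It lasts $T$ steps, during which $u_2$ is $a$ times the pulse of $\lambda$. Concatenate all episodes in order of increasing $a$ and, for equal $a$, of nondecreasing $s$. Afterwards, set $u_2=0$. By the choice of $j_0$, the number of episodes is at least
\begin{equation}
\label{eq:episodes}
\frac{\mathcal C_T(\Sigma)-j_02^{j_0}}{2K\log_2^2K}.
\end{equation}

\textbf{Part III: Every episode forces a measurement.}

Suppose that the reference run has no measurement in the episode $(\lambda,a)$. Consider instead the system $(\lambda,b)$ with
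\[
b=\frac{\sqrt K\,\varepsilon}{as}\le\frac\varepsilon{c_d}.
\]
It belongs to $\mathcal F(\Sigma)$. Start it from zero, apply the same input up to the end of this episode, and apply zero afterwards. We bound the contribution of all earlier episodes to $|x|/b$, uniformly in time.
\begin{itemize}
\item Those with amplitude $a$ in the same ring contribute at most $13as/K$, by \eqref{eq:own}.
\item Those with amplitude $a$ in other rings have half-lengths among $s/K,s/K^2,\dots$. By \eqref{eq:ring}, they contribute at most $8as/K$.
\item Those with smaller amplitudes contribute at most $16as/K$. Indeed, if $\lambda$ lies in a ring $j<J$, then $1-|\lambda|>1/(8s)$ and these inputs are bounded by $a/K$, which gives $8as/K$. If $\lambda$ lies in ring $J$, all half-lengths are at most $s$. By \eqref{eq:ring}, each amplitude $a'$ then contributes at most $8a's$, and we sum over $a'\le a/K$.
\end{itemize}
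The earlier episodes thus contribute at most $37\varepsilon/\sqrt K\le\varepsilon$ to $|x|$. The current episode contributes at most $\sqrt K\varepsilon$, so the state remains in $\mathbb X$. At step $2s$ of the current episode, Part~I gives
\[
|x|\ge(\sqrt K/2-1)\varepsilon>3c\varepsilon .
\]

Choose $v=-x$ before the episode and $v=0$ from its start on. Then $|v|\le\varepsilon$. By induction on time, the estimator makes the same decisions and sees the same data as in the reference run until the episode ends. Hence $|\hat x|\le c\varepsilon$ at step $2s$, whereas \eqref{eq:gain} requires $|x-\hat x|\le2c\varepsilon$. This is a contradiction.

So every episode of the reference run contains a measurement. The interval $\mathbb I_{[0,L-1]}$ contains all episodes or the first $\lfloor L/T\rfloor$ of them. Together with \eqref{eq:episodes}, this proves (i).

For (ii), take $\lambda\in\Sigma$ with $|\lambda|=1$, and put $s=\lceil c_dK\rceil$ and $a=1$. If the fixed schedule omits $2s+1$ consecutive instants, apply a single pulse there and zero input elsewhere. The same contradiction results. Hence every such interval contains a measurement.

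For (iii), let $\tau=\lceil\ln K/\ln r\rceil\le2\ln K/\ln r$. Suppose that the reference run with zero input has no measurement in $\mathbb I_{[t,t+\tau-1]}$. Start instead from $x(0)=\varepsilon r^{-t}$, keep $\hat x(0)=0$, and use $v=-x$ before time $t$. Then $x(t+\tau)\in[K\varepsilon,2K\varepsilon]$. The input $u_1(t+\tau)=-rx(t+\tau)$ lies in $\overline{\mathbb D}$ and returns the state to zero, so Assumption~\ref{ass:compact} holds. The two runs have the same estimate at time $t+\tau$. Now \eqref{eq:gain} gives $K\varepsilon\le c\varepsilon+3c\varepsilon$, which is false. Hence at least $\lfloor L/\tau\rfloor$ measurements are taken. \hfill$\blacksquare$

\end{document}
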